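# ON A CRITERION OF REGULARIZABILITY OF CONVEX QUADRATIC PROGRAMMING PROBLEMS WITH APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex quadratic functional with quadratic part $\|Au\|^2$, $A\ne0$, under finitely many convex quadratic constraints in a separable Hilbert space. The data are known approximately, and we determine when a convergent regularization method exists at all. Let $B_I$ collect the operators of the constraints that are active on the whole feasible set. Consider a class of problems that is stable under small nuclear variations of the constraints, for example any open class. We prove that it is regularizable if and only if, for each of its solvable problems, $B_I$ is lower semi-Fredholm or $(A,B_I)$ is upper semi-Fredholm. If this condition holds, the penalized Tikhonov method with one universal choice of parameters converges to the normal solution. If it fails, no method converges on the whole class, even when the objective is known exactly and the constraints contain only one uncertain real parameter.

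MSC (2020) 47A52, 47A53, 49K40, 65J20, 90C20

Key words: quadratic programming, ill-posed problems, regularizability, semi-Fredholm operators

## 1 Introduction

Throughout, $H,F,G_1,\dots,G_m$ are real separable Hilbert spaces, and $A:H\to F$, $B_i:H\to G_i$ are bounded linear operators, with $A\neq0$. Our subject is the problem

$$J(u)=\|Au-f\|^2+\langle a,u\rangle\to\min,\qquad u\in U,\tag{1.1}$$

where

$$U=\{u\in H:\ q_i(u):=\|B_iu-g_i\|^2+\langle b_i,u\rangle-c_i\le0,\ \ i=1,\dots,m\}.\tag{1.2}$$

For $b_i=0$ and $c_i=r_i^2$ the $i$-th constraint defines an ellipsoid, which for $r_i=0$ becomes the equation $B_iu=g_i$. For $G_i=\{0\}$ the constraint is a linear inequality.

Write $d$ for the list of all operators, vectors and numbers in (1.1), (1.2), and $|d-d'|$ for the largest norm of a difference of corresponding entries. We call $d$ *solvable* if its solution set $U_*$ is nonempty. In that case $J_*$ is the optimal value and $u_*$ is the normal solution, that is, the solution of least norm. What is available is a number $\varepsilon>0$ and data $\tilde d$ with

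$$|\tilde d-d|\le\varepsilon.\tag{1.3}$$

A *method* is an arbitrary map $(\tilde d,\varepsilon)\mapsto\mathcal R(\tilde d,\varepsilon)\in H$. It *converges at* $d$ if

$$\sup_{|\tilde d-d|\le\varepsilon}\operatorname{dist}\big(\mathcal R(\tilde d,\varepsilon),U_*\big)\to0\quad\text{as }\varepsilon\to0.\tag{1.4}$$

A class of problems is *regularizable* if one method converges at all its solvable members.

When $U$ is known exactly, Tikhonov regularization applies (see [8], [11]). Jaćimović, Krnić and Obradović [5] treated least squares on an approximately known ellipsoid $\|Bu\|\le r$. Their argument uses a bound of order $r^{-2}$ for Lagrange multipliers, and so depends on Slater's condition. Other results on approximate constraints assume one of the following:

- an inequality $J_*\le J(u)+C\sum_i\max\{q_i(u),0\}^\nu$ with some $\nu>0$ [11];
- strong convexity of the objective [10];
- for an operator equation as constraint, Morozov's complementation condition $\|Au\|^2+\|Bu\|^2\ge\gamma\|u\|^2$, $\gamma>0$, or a variant of it [6], [9].

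Stability of the solution set for objectives given by Legendre forms is studied in [4]. To our knowledge, it has not been determined whether assumptions of this kind are needed only by the particular methods, or by every method. We answer this question for (1.1), (1.2).

An operator with closed range is *upper semi-Fredholm* if its kernel has finite dimension, and *lower semi-Fredholm* if its range has finite codimension. For $S\subset\{1,\dots,m\}$ let $B_Su=(B_iu)_{i\in S}$, with values in $G_S=\bigoplus_{i\in S}G_i$, and let $(A,B_S)u=(Au,B_Su)$. If $U\ne\emptyset$, put

$$I=\{i:\ q_i(u)=0\text{ for all }u\in U\}.$$

The criterion involves two conditions:

**(C1)** $B_I$ is lower semi-Fredholm.

**(C2)** $(A,B_I)$ is upper semi-Fredholm.

Slater's condition means $I=\emptyset$, and then (C1) holds trivially.

A class with one member is always regularizable, so a criterion must refer to sufficiently large classes. Call $d'$ a *$\kappa$-variation* of $d$ if

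- $d'$ has the same $A,f,a$ as $d$, and $|d'-d|\le\kappa$;
- $\|B_i'-B_i\|_1\le\kappa$ for all $i$, where $\|\cdot\|_1$ is the nuclear norm;
- $b_i'=0$ and $c_i'=c_i$ whenever $b_i=0$.

Thus ellipsoids remain ellipsoids of the same radius. A class is *saturated* if, with each member $d$, it contains all $\kappa$-variations of $d$ for some $\kappa=\kappa(d)>0$. Open classes are saturated. They remain so if we fix the objective, allow only ellipsoids of given radii, or require the $B_i$ to be compact or Hilbert–Schmidt.

The main result (Theorem 3) is that *a saturated class is regularizable if and only if each of its solvable problems satisfies (C1) or (C2), and in that case one fixed classical method converges on it.* In such classes, Slater's condition is therefore necessary when all operators are compact and the spaces are infinite-dimensional. Morozov's condition is necessary, up to a finite-dimensional kernel, when the only constraint is an ill-posed equation. Section 3 also gives an explicit control problem for the heat equation that cannot be regularized.

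The sufficiency proof builds on the penalty technique of [11] and on the ideas of [2], [6], [13]. The link between regularizability and Baire category is due to Vinokurov [12] (see also [1]). The principal new point is the necessity of the condition.

We use the following standard facts [7, §16].

- An operator is upper semi-Fredholm if and only if it is bounded below on some closed subspace of finite codimension.
- An operator is lower semi-Fredholm if and only if its adjoint is upper semi-Fredholm.
- Both properties are preserved by small perturbations and by perturbations of finite rank.
- If the range of a bounded operator has finite codimension, it is closed.

## 2 Regularization Method

For $\alpha>0$ and $t\ge1$ define

$$V(u)=\sum_{i=1}^m\max\{q_i(u),0\},\qquad T(u)=J(u)+tV(u)+\alpha\|u\|^2.$$

Let $\tilde J,\tilde V,\tilde T$ be the same functionals formed from $\tilde d$. Since $\tilde T$ is continuous and strongly convex, we may set

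$$u_\varepsilon=\operatorname*{argmin}_{u\in H}\tilde T(u).\tag{2.1}$$

With $\theta=2^{-m}$, we require of $\alpha=\alpha(\varepsilon)$ and $t=t(\varepsilon)$ that

$$\alpha\to0,\qquad \alpha t^{\theta}\to\infty,\qquad \frac{t\varepsilon}{\alpha}\to0\qquad\text{as }\varepsilon\to0.\tag{2.2}$$

The choice $t=\varepsilon^{-1/2}$, $\alpha=1/|\ln\varepsilon|$ works for every $m$. The method does not use the set $I$.

If $q$ is one of $J,q_1,\dots,q_m$ and $B$ is its operator, then

$$q(u+v)=q(u)+\langle q'(u),v\rangle+\|Bv\|^2.\tag{2.3}$$

Suppose $U\neq\emptyset$. For each $j\notin I$ there is a feasible point at which $q_j<0$. Averaging these points gives

$$u_0\in U,\qquad q_j(u_0)<0\quad\text{for all }j\notin I.\tag{2.4}$$

If $I=\{1,\dots,m\}$, any feasible point serves as $u_0$. Put $\ell_i=q_i'(u_0)$ and, for $S\subset I$,

$$M_Sv=\big(B_iv,\langle\ell_i,v\rangle\big)_{i\in S},\qquad N_S=\ker M_S,\qquad N_\emptyset=H.$$

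By (2.3), $q_i$ vanishes on $u_0+N_S$ for $i\in S$.

Part (c) of the next lemma is a local Hilbert space version of the error bound of Wang and Pang [13]. We prove it by facial reduction [2]. The letter $C$ denotes constants that may depend on the exact problem and on the bounded set considered.

**Lemma 2.1.** *(a) If $q\in\{J,q_1,\dots,q_m\}$ takes the same value at $u$, $u+v/2$ and $u+v$, then $q(z+sv)=q(z)$ for all $z\in H$ and $s\in\mathbb R$.*

*(b) If $S$ is a proper subset of $I$, there are $\lambda_i\ge0$, $i\in I\setminus S$, not all zero, such that $\sum\lambda_i\ell_i\perp N_S$.*

*(c) If (C1) holds, then $\operatorname{dist}(u,U)\le CV(u)^\theta$ on every bounded set.*

**Proof.** (a) The polynomial $s\mapsto q(u+sv)$ has degree at most two, so it is constant. Hence $v$ is annihilated by the operator of $q$, and then also by its linear term.

(b) Suppose some $v\in N_S$ has $\langle\ell_i,v\rangle<0$ for all $i\in I\setminus S$. For small $s>0$ the point $u_0+sv$ is then feasible, with $q_i<0$ for $i\in I\setminus S$. This contradicts the definition of $I$. So the image of $N_S$ under $v\mapsto(\langle\ell_i,v\rangle)_{i\in I\setminus S}$ is a subspace that misses the open negative orthant. Separation gives $\lambda$.

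(c) For $S\subset I$ the range of $B_S$ has finite codimension. So does the range of $M_S$, which is therefore closed. Thus

$$\operatorname{dist}(v,N_S)\le C\|M_Sv\|.\tag{2.5}$$

We construct sets $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=I$ such that, on bounded sets,

$$\operatorname{dist}(v,N_{S_j})\le CV(u_0+v)^{2^{-j}}.\tag{2.6}$$

For $j=0$ this is trivial. Suppose it holds for $S_j\ne I$. Take $\lambda$ from (b) with $S=S_j$, and put $\Lambda=\{i:\lambda_i>0\}$ and $S_{j+1}=S_j\cup\Lambda$. Let $v'$ be the projection of $v$ onto $N_{S_j}$. Since $V$ is bounded and Lipschitz on bounded sets,

$$\nu:=V(u_0+v')\le CV(u_0+v)^{2^{-j}}.$$

By (2.3) and the choice of $\lambda$,

$$\sum_{i\in\Lambda}\lambda_i\|B_iv'\|^2=\sum_{i\in\Lambda}\lambda_iq_i(u_0+v')\le C\nu.$$

The numbers $\langle\ell_i,v'\rangle$, $i\in\Lambda$, are at most $\nu$, and their sum with weights $\lambda_i$ is zero. Hence their absolute values are at most $C\nu$. It follows that $\|M_{S_{j+1}}v'\|\le C\nu^{1/2}$, and (2.5) gives (2.6) for $j+1$.

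Now let $v''$ be the projection of $v$ onto $N_I$, and put $\nu''=V(u_0+v'')$. Since $k\le m$, both $\|v-v''\|$ and $\nu''$ are at most $CV(u_0+v)^\theta$. Choose $\mu>0$ with $q_j(u_0)\le-\mu$ for $j\notin I$, and let $s=\mu/(\mu+\nu'')$. By convexity, $u_0+sv''\in U$. The distance of this point from $u_0+v''$ is at most $C\nu''$. This proves the lemma. ∎

**Theorem 1.** *Let $d$ be solvable, and let (1.3) and (2.2) hold.*

*(a) If (C1) or (C2) holds, then $u_\varepsilon\to u_*$ as $\varepsilon\to0$, uniformly in $\tilde d$.*

*(b) If (C1) holds and $u_*=(A^*A)^{p/2}h$ with $h\in H$ and $0<p\le1$, then for small $\varepsilon$*

$$\|u_\varepsilon-u_*\|^2\le C\Big(\alpha^p+\frac{t\varepsilon+t^{-\theta}}{\alpha}\Big).$$

**Proof.** (a) Consider any sequence $\varepsilon\to0$ with any data satisfying (1.3). We omit the index. Let $\Omega$ be the closed unit ball centred at $u_*$, and let $z$ minimize $\tilde T$ on $\Omega$. It is enough to show that $z\to u_*$. Indeed, $z$ is then eventually interior to $\Omega$, and so equals $u_\varepsilon$ by convexity.

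On $\Omega$ we have $|\tilde T-T|\le Ct\varepsilon$. Therefore

$$T(z)\le T(u)+Ct\varepsilon\qquad\text{for all }u\in\Omega.\tag{2.7}$$

For $u=u_*$ this reads

$$J(z)-J_*+tV(z)+\alpha\big(\|z\|^2-\|u_*\|^2\big)\le Ct\varepsilon.\tag{2.8}$$

Hence $V(z)\le C/t$ and $\limsup J(z)\le J_*$. It suffices to treat subsequences along which $z$ converges weakly to some $\bar u\in\Omega$. By weak lower semicontinuity, $\bar u\in U_*$.

Suppose (C1) holds. The projection $\hat z$ of $z$ onto $U$ lies in $\Omega$, and $\|z-\hat z\|\le Ct^{-\theta}$ by Lemma 2.1(c). So $J(z)\ge J_*-Ct^{-\theta}$. Now (2.8) and (2.2) give $\limsup\|z\|\le\|u_*\|$. Consequently $\bar u=u_*$, and the convergence is strong.

Suppose (C2) holds. For $q=J$, and for $q=q_i$ with $i\in I$, we have $\limsup q(z)\le q(\bar u)$. Formula (2.3) at $\bar u$ then shows that $(A,B_I)(z-\bar u)\to0$. Together with weak convergence and (C2), this gives $z\to\bar u$ in norm.

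It remains to identify $\bar u$. Put

$$v=u_*-\bar u,\qquad u'=\bar u+v/2\in U_*,\qquad z'=z+v/2.$$

Then $z'\to u'$, so $z'\in\Omega$ eventually. Lemma 2.1(a) gives $J(z')=J(z)$. For each constraint there are two cases.

- If $q_i(u')<0$, then $q_i(z')<0$ eventually.
- If $q_i(u')=0$, convexity forces $q_i(\bar u)=q_i(u_*)=0$. Then $q_i(z')=q_i(z)$ by Lemma 2.1(a).

Thus $V(z')\le V(z)$ eventually, and (2.7) with $u=z'$ yields $\|z\|^2\le\|z'\|^2+Ct\varepsilon/\alpha$. In the limit,

$$\|\bar u\|^2\le\|u'\|^2=\tfrac12\|\bar u\|^2+\tfrac12\|u_*\|^2-\tfrac14\|v\|^2\le\|\bar u\|^2-\tfrac14\|v\|^2.$$

Hence $v=0$.

(b) By (a), $z=u_\varepsilon$ for small $\varepsilon$. Put $e=\hat z-u_*$. By (2.3) and optimality, $J(\hat z)-J_*\ge\|Ae\|^2$. Dropping $tV(z)$ in (2.8) and replacing $z$ by $\hat z$, we obtain

$$\|Ae\|^2+\alpha\|e\|^2\le2\alpha|\langle u_*,e\rangle|+C(t\varepsilon+t^{-\theta}).$$

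The interpolation inequality and Young's inequality give

$$2\alpha|\langle u_*,e\rangle|\le2\alpha\|h\|\,\|Ae\|^p\|e\|^{1-p}\le\|Ae\|^2+\tfrac\alpha2\|e\|^2+C\alpha^{1+p}.$$

Since $\|z-\hat z\|\le Ct^{-\theta}$, the estimate follows. ∎

## 3 Variations and Criterion of Regularizability

We now show that, when (C1) and (C2) both fail, no other method can take the place of (2.1). The first lemma is a form of the category argument of [12]. Its conclusion holds even if the approximate data are taken from the given family.

**Lemma 3.1.** *Let $d(x)$ depend continuously on $x$ in a nondegenerate interval, and let $D$ be a countable dense subset of that interval. Let $Z(x)$ be nonempty subsets of a normed space such that, for some $\rho>0$,*

$$\operatorname{dist}\big(Z(x),Z(x')\big)\ge\rho\qquad\text{whenever }x\in D,\ x'\notin D.$$

*Then there is no map $\mathcal R$ for which*

$$\omega(x,\varepsilon):=\sup\big\{\operatorname{dist}\big(\mathcal R(d(y),\varepsilon),Z(x)\big):\ |d(y)-d(x)|\le\varepsilon\big\}$$

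*tends to zero with $\varepsilon$ for every $x$.*

**Proof.** Suppose $\mathcal R$ exists. Let $E_k$ be the set of $x\notin D$ with $\omega(x,\varepsilon)\le\rho/3$ for all $\varepsilon\le1/k$. The interval is the union of $D$ and the sets $E_k$. By Baire's theorem, the closure of some $E_k$ contains an interval, and hence a point $x\in D$.

Choose $\varepsilon\le1/k$ with $\omega(x,\varepsilon)\le\rho/3$. Then choose $x'\in E_k$ with $|d(x)-d(x')|\le\varepsilon$. The point $\mathcal R(d(x),\varepsilon)$ lies within $\rho/3$ of both $Z(x)$ and $Z(x')$, a contradiction. ∎

**Example.** Let $Y(s,\xi)$ solve $Y_s=Y_{\xi\xi}$ for $0<\xi<1$, with zero boundary values and $Y(0,\cdot)=u\in L^2(0,1)$. We choose the initial temperature $u$ so that the temperature at a point $x\in(0,1)$ stays zero, and the final temperature is as close as possible to $f$:

$$\|Y(1,\cdot)-f\|^2\to\min,\qquad B^xu:=Y(\cdot,x)=0\ \text{ in }L^2(0,1).$$

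Only the position $x$ is uncertain. The energy inequality $\int_0^1\|Y_\xi\|^2ds\le\|u\|^2$ gives $\|B^x-B^{x'}\|\le|x-x'|^{1/2}$.

Let $\psi_n(\xi)=\sqrt2\sin n\pi\xi$ and $u=\sum u_n\psi_n$. Then $(B^xu)(s)=\sum u_n\psi_n(x)e^{-\pi^2n^2s}$. By uniqueness for Dirichlet series, $B^xu=0$ if and only if $u_n=0$ whenever $nx\notin\mathbb Z$. This dependence on the arithmetic of $x$ is well known in observability theory [3]. Take

$$f=\sum_{n\text{ prime}}e^{-\pi^2n^2}\psi_n.$$

Minimizing each coefficient separately, we find a unique solution for every $x$. It is $\psi_l$ if $x$ is a fraction with prime denominator $l$, and it is $0$ otherwise. Such fractions are dense. By Lemma 3.1, no method converges for all $x$, although all the solutions are analytic and have norm at most one.

We next produce the same behaviour near every problem that violates (C1) and (C2). The operator construction uses singular sequences, a standard device of semi-Fredholm theory. Let $x_1,x_2,\dots$ list the rationals in $[0,1]$ without repetition.

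**Lemma 3.2.** *Let $B:H\to G$ and $L:H\to G'$ be bounded operators into Hilbert spaces. Suppose that $B$ is not lower semi-Fredholm and $(L,B)$ is not upper semi-Fredholm. Let $H^0\subset H$ and $G^0\subset G$ be finite-dimensional subspaces, let $\tau>0$, and put $\tau_n=2^{-n}\tau$.*

*Then there are an orthonormal sequence $e_n\perp H^0$ with $\|Le_n\|\le\tau_n/2$, and operators $B^x:H\to G$, affine in $x\in[0,1]$, such that*

*(i) $\|B^x-B\|_1\le4\tau$;*

*(ii) $(B^x)^*y=B^*y$ for $y\in G^0$;*

*(iii) $\ker B^{x_n}=\mathbb Re_n$, and $\ker B^x=\{0\}$ for irrational $x$.*

**Proof.** Neither $(L,B)$ nor $B^*$ is bounded below on any closed subspace of finite codimension. We can therefore choose inductively orthonormal sequences $e_n\perp H^0+B^*G^0$ in $H$ and $\varphi_n\perp G^0$ in $G$ with

$$\|Le_n\|+\|Be_n\|\le\tau_n/2,\qquad\|B^*\varphi_n\|\le\tau_n.$$

Let $P$ and $Q$ be the orthogonal projections onto their closed spans. Let $(e_n')$ be an orthonormal basis of $\ker P$, padded with zeros if it is finite. Define

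$$B^xu=(1-Q)B(1-P)u+\sum_{n\ge1}\tau_n\big[(x-x_n)\langle u,e_n\rangle\varphi_{2n}+\langle u,e_n'\rangle\varphi_{2n-1}\big].$$

We have $B-(1-Q)B(1-P)=BP+QB(1-P)$. Both terms on the right have nuclear norm at most $\tau$, and the series has nuclear norm at most $2\tau$. This proves (i).

For $y\in G^0$ we have $(B^x)^*y=(1-P)B^*y=B^*y$, which is (ii).

If $B^xu=0$, then $QB^xu=0$. Hence $\langle u,e_n'\rangle=0$ and $(x-x_n)\langle u,e_n\rangle=0$ for all $n$. Since also $B^{x_n}e_n=0$, we obtain (iii). ∎

For the optimal value we need a third condition, which is implied by (C2):

**(C3)** $(A,B_1,\dots,B_m)$ is upper semi-Fredholm.

We say that the optimal value is *recoverable* on a class if some real-valued map satisfies (1.4), with $\{J_*\}$ in place of $U_*$, at all its solvable members.

**Theorem 2.** *Let $d$ have a nonempty feasible set and violate both (C1) and (C2). Let $\kappa>0$.*

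*(a) There is a line segment $d(x)$, $0\le x\le1$, of uniquely solvable $\kappa$-variations of $d$ which is not regularizable.*

*(b) If (C3) also fails, the segment can be chosen so that the optimal value is not recoverable on it either.*

**Proof.** We make several successive changes of the constraints, each arbitrarily small, and keep the same letters for the changed data. The letter $I$ always denotes the index set of the original problem.

*Step 1: a direction of descent.* Take $u_0$ as in (2.4). We may assume that $\ell_0:=J'(u_0)\neq0$. Otherwise choose a small $v_0$ with $Av_0\ne0$, and replace every $q_i$ by $q_i(\cdot-v_0)$. This adds $B_iv_0$ to $g_i$ and $\langle b_i,v_0\rangle$ to $c_i$. It moves $u_0$ to $u_0+v_0$, where $J'=2A^*Av_0\neq0$.

The proper subspace $\ker A$ contains no open half-space. Hence there is $\zeta\in H$ with

$$\|A\zeta\|=1,\qquad\langle\ell_0,\zeta\rangle=-\beta<0.\tag{3.1}$$

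Put $y_i=B_iu_0-g_i$. Whenever $B_i,b_i$ are replaced below by $B_i',b_i'$, we also set

$$g_i'=g_i+(B_i'-B_i)u_0,\qquad c_i'=c_i+\langle b_i'-b_i,u_0\rangle.$$

This preserves $y_i$ and $q_i(u_0)$. At every stage, therefore,

$$q_i(u_0+v)=q_i(u_0)+\langle\ell_i,v\rangle+\|B_iv\|^2,\qquad\ell_i=2B_i^*y_i+b_i.\tag{3.2}$$

*Step 2: one relation among the constraints in $I$.* Let $I_0=\{i\in I:\ell_i=0\}$ and $I_1=I\setminus I_0$. We arrange that

$$\sum_{i\in I_1}\lambda_i\ell_i=B_{I_0}^*w\qquad\text{with all }\lambda_i>0\text{ and some }w\in G_{I_0}.\tag{3.3}$$

If $I_1=\emptyset$, take $w=0$. Otherwise apply Lemma 2.1(b) with $S=I_0$, noting that $N_{I_0}=\ker B_{I_0}$. It gives $\lambda_i\ge0$, with $\lambda_k=1$ for some $k\in I_1$, such that $\sum\lambda_i\ell_i$ lies in the closure of the range of $B_{I_0}^*$. Replace the zero $\lambda_i$ by small positive numbers. With a suitable $w$, the vector

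$$e=\sum_{i\in I_1}\lambda_i\ell_i-B_{I_0}^*w$$

is then as small as we wish.

If $b_k\neq0$, replace $b_k$ by $b_k-e$. If $b_k=0$, then $y_k\ne0$ because $\ell_k\neq0$, and we replace $B_k$ by

$$B_k-\frac{\langle e,\cdot\rangle\,y_k}{2\|y_k\|^2}.$$

In both cases $\ell_k$ becomes $\ell_k-e$, so (3.3) holds. The operators have changed by rank at most one, so their semi-Fredholm properties are unaffected.

*Step 3: the feasible sets.* Apply Lemma 3.2 with $B=B_I$, $L=A$ and a small $\tau$. Take for $H^0$ the span of $\zeta$, $\ell_0$ and all $\ell_i$ and $b_i$. Take for $G^0$ the span of $w$ and the $y_i$, $i\in I$, each regarded as an element of $G_I$.

Replace $B_I$ by $B^x=(B_i^x)_{i\in I}$. By (ii), the vectors $\ell_i$ and the relation (3.3) are preserved.

Let $u_0+v$ be feasible for the new problem. By (3.2), $B_i^xv=0$ for $i\in I_0$. Then (3.3) gives

$$0\ge\sum_{i\in I_1}\lambda_iq_i(u_0+v)=\langle w,B_{I_0}^xv\rangle+\sum_{i\in I_1}\lambda_i\|B_i^xv\|^2=\sum_{i\in I_1}\lambda_i\|B_i^xv\|^2.$$

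Hence $B^xv=0$. By (iii), the feasible set is $\{u_0\}$ when $x$ is irrational.

For $x=x_n$ the feasible set lies on the line $u_0+\mathbb Re_n$. The constraints in $I$ hold on this whole line, since $e_n\perp\ell_i$. For $j\notin I$,

$$q_j(u_0+se_n)=q_j(u_0)+s^2\|B_je_n\|^2.$$

By (2.4), the feasible set is thus $\{u_0+se_n:s\in\Delta_n\}$, where $\Delta_n$ is a closed interval containing $[-s_0,s_0]$, and $s_0>0$ does not depend on $n$.

*Step 4: tilting the feasible sets.* Define

$$Wv=v-\Big\langle v,\sum_n\tau_ne_n\Big\rangle\zeta.$$

The operator $W-1$ has rank one and norm at most $\tau\|\zeta\|$. Since $\zeta\perp e_n$ for all $n$, $W$ is invertible and

$$\hat e_n:=W^{-1}e_n=e_n+\tau_n\zeta,\qquad\|\hat e_n\|\ge1.$$

Multiply every constraint operator on the right by $W$, and replace every $b_i$ by $W^*b_i$. This replaces $q_i(u_0+v)$ by $q_i(u_0+Wv)$. Call the resulting data $d(x)$.

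These data are affine in $x$. The objective was never changed, and neither were $b_i$ and $c_i$ when $b_i=0$. So all $d(x)$ are $\kappa$-variations of $d$, provided that $v_0$, $e$ and $\tau$ are chosen small enough, in this order.

For irrational $x$ the only feasible point is $u_0$. For $x=x_n$ the feasible points are $u_0+s\hat e_n$, $s\in\Delta_n$. By (3.1) and the bound $\|Ae_n\|\le\tau_n/2$,

$$J(u_0+s\hat e_n)=J(u_0)-\beta\tau_ns+\|A\hat e_n\|^2s^2,\qquad\frac{\tau_n}2\le\|A\hat e_n\|\le2\tau_n.\tag{3.4}$$

This function of $s$ is strictly convex, and its minimizer on $\mathbb R$ is at least $\beta/(8\tau_n)$. Hence $d(x_n)$ has a unique solution, whose distance from $u_0$ is at least

$$\rho=\min\{s_0,\ \beta/(8\tau)\}>0.$$

Lemma 3.1, with $Z(x)$ the solution set of $d(x)$, proves (a).

For (b), use $L=(A,(B_j)_{j\notin I})$ in Step 3. In that step also replace $B_j$ by $B_j(1-P)$ for $j\notin I$, where $P$ is the projection onto the closed span of the $e_n$. This change has nuclear norm at most $\tau$. Since $b_j\perp e_n$, each such $q_j$ is now constant on $u_0+\mathbb Re_n$, so $\Delta_n=\mathbb R$.

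After Step 4, the optimal value is $J(u_0)$ for irrational $x$. By (3.4), it is at most $J(u_0)-\beta^2/16$ for rational $x$. Apply Lemma 3.1 to the optimal values. ∎

Combining the two theorems, we arrive at the criterion.

**Theorem 3.** *Let $\mathcal K$ be a saturated class of problems (1.1), (1.2) with $A\neq0$.*

*(a) The following statements are equivalent:*

*(i) $\mathcal K$ is regularizable;*

*(ii) every solvable problem in $\mathcal K$ satisfies (C1) or (C2);*

*(iii) the method (2.1), (2.2) converges to the normal solution for every solvable problem in $\mathcal K$.*

*(b) Suppose that $\mathcal K$ consists of least squares problems on intersections of ellipsoids, that is, $a=0$ and all $b_i=0$. Then the optimal value is recoverable on $\mathcal K$ if and only if every solvable problem in $\mathcal K$ satisfies (C1) or (C3).*

**Proof.** (a) If (ii) fails, then by saturation $\mathcal K$ contains a segment from Theorem 2(a), so (i) fails. Theorem 1(a) shows that (ii) implies (iii). Clearly (iii) implies (i).

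(b) Necessity follows in the same way from Theorem 2(b). For sufficiency, form $\tilde T$ with $\tilde a=0$ and $\tilde b_i=0$. We show that $\tilde J(u_\varepsilon)\to J_*$. Under (C1) this follows from Theorem 1(a).

Assume (C3). We have $\tilde T(u_\varepsilon)\le\tilde T(u_*)=J_*+o(1)$, and the three terms of $\tilde T$ are nonnegative. Hence

$$\limsup\tilde J(u_\varepsilon)\le J_*,\qquad\tilde V(u_\varepsilon)\to0,\qquad\varepsilon\|u_\varepsilon\|\le C\varepsilon\alpha^{-1/2}\to0.$$

It follows that $Au_\varepsilon$ and all $B_iu_\varepsilon$ are bounded, that $V(u_\varepsilon)\to0$, and that $J(u_\varepsilon)-\tilde J(u_\varepsilon)\to0$.

Project $u_\varepsilon$ onto the orthogonal complement of the common kernel of $A,B_1,\dots,B_m$. This changes neither $J$ nor $V$, and the projections are bounded by (C3). Their weak cluster points lie in $U$. Therefore $\liminf J(u_\varepsilon)\ge J_*$, which completes the proof. ∎

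For the classical problems the criterion takes the following form.

**Corollary.** *Let $A\ne0$.*

*(a) A solvable problem $\|Au-f\|\to\min$, $\|Bu-g\|\le r$, has a regularizable neighbourhood among problems of this form if and only if at least one of the following holds: $\inf_u\|Bu-g\|<r$; $B$ is lower semi-Fredholm; $(A,B)$ is upper semi-Fredholm.*

*(b) Consider Morozov's problem of minimizing $\|Au-f\|$ over the least squares solutions of $Bu=g$, with data $(A,f,B,g)$. A solvable problem has a regularizable neighbourhood if and only if $B$ is lower semi-Fredholm or $(A,B)$ is upper semi-Fredholm. If the range of $B$ is not closed, this means precisely that*

$$\|Au\|^2+\|Bu\|^2\ge\gamma\|u\|^2$$

*for some $\gamma>0$ on a closed subspace of finite codimension.*

*(c) Let $H$ and all $G_i$ be infinite-dimensional. A saturated class in which $A$ and all $B_i$ are compact is regularizable if and only if all its solvable problems satisfy Slater's condition.*

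**Proof.** (a) The first condition says that $I=\emptyset$. Each of the three conditions persists in a neighbourhood and implies (C1) or (C2) for the solvable problems there, so Theorem 1 applies. If all three fail, Theorem 2 applies.

(b) This is the problem from (a) with $r=\min_u\|Bu-g\|$, except that $r$ is not given. Here $V=q_1$. The strongly convex functional

$$\|\tilde Au-\tilde f\|^2+t\|\tilde Bu-\tilde g\|^2+\alpha\|u\|^2$$

differs from $T+tr^2$ by $O(t\varepsilon)$ on bounded sets. So (2.7) holds for it, and the proof of Theorem 1(a) gives sufficiency.

For necessity, note that $u_0$ minimizes $q_1$. Hence $\ell_1=0$, and this remains true throughout the proof of Theorem 2. The feasible set of each $d(x)$ is therefore the set of least squares solutions of its constraint equation, and the segment consists of problems of Morozov's type.

(c) If $I\neq\emptyset$, compactness excludes both (C1) and (C2). Apply Theorem 3(a). ∎

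The hypotheses of Theorem 3 cannot simply be omitted. If $J\equiv0$, inequality (2.8) gives convergence of (2.1) for arbitrary consistent constraints, which is why we assume $A\neq0$. A class singled out by extra a priori information, such as the existence of Lagrange multipliers, need not be saturated. For such a class, condition (ii) remains sufficient but need not be necessary.
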